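\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{The Sample Complexity of\\Voting Ensembles of Rankers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of $m$ models, each ranking $N$ labels, chooses from a menu of labels by voting. How many past decisions must an observer see in order to predict the next one? Kalai answered this question for a single ranking, and Salant studied it for majority voting on pairs. We give matching upper and lower bounds for arbitrary menus whenever $N\geq 40\log m$. Plurality voting requires $\Theta(mN\log\min\{m,N\})$ examples, the most of any voting rule. The fewest required by any anonymous, Pareto, order-invariant rule is $\Theta(mN\log\log m)$. Every rate in between occurs, since choosing the $q$th smallest vote, for $q$ up to the median, requires $\Theta(mN\log\min\{N,q\log m\})$ examples. Finally, we show that the Borda count requires $\Theta(\min\{mN\log N,N^2\})$ examples for all $m,N\geq2$.
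\end{abstract}

\section{Introduction}
\noindent Many automated decisions are made by committee. Several models rank a catalogue of labels, a menu of currently available labels is presented, and the models vote. Someone who wishes to audit, imitate or distill such a system often sees only the menus and the final decisions. The basic statistical question is how the number of observations needed depends on the number of models, the number of labels, and the way votes are combined.

For a single model the answer is $\Theta(N)$, because transitivity lets a few decisions determine many others \cite{kalai}. Voting removes this shortcut. Table \ref{table:example} shows two ensembles of three models that use plurality voting.

\begin{table}[htbp]
\caption{Two ensembles and their decisions}
\label{table:example}
\centering
\begin{tabular}{lcc}
 & Ensemble A & Ensemble B\\
\hline\hline
model 1 & $1\succ2\succ3$ & $1\succ2\succ3$\\
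model 2 & $2\succ3\succ1$ & $2\succ3\succ1$\\
model 3 & $1\succ3\succ2$ & $3\succ1\succ2$\\
\hline
choice from $\{1,2\}$ & 1 & 1\\
choice from $\{2,3\}$ & 2 & 2\\
choice from $\{1,3\}$ & 1 & 3
\end{tabular}
\end{table}

\noindent The first two decisions would settle the third for a single ranking, but they do not for an ensemble. One might guess that $m$ models cost $m$ times as much as one, or hope that a well chosen rule makes them cheaper than that.

We show that the cost is always of larger order than $mN$, and we determine by how much. Among rules that treat the models alike, choose a label that received a vote, and distinguish labels only through a fixed tie-breaking order, the smallest possible sample complexity is $\Theta(mN\log\log m)$. The largest is $\Theta(mN\log\min\{m,N\})$, and plurality attains it. These bounds hold until $m$ is exponential in $N$. Some such restriction is unavoidable, since there are fewer than $2^N$ menus.

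After reviewing earlier work, we set up the model in Section II and state the main theorem in Section III. Section IV draws out its consequences, and Section V treats the Borda count.

\subsection{Related Work}
\noindent Kalai \cite{kalai} introduced PAC learning of choice functions and raised the question for aggregated choice. Saari \cite{saari} showed that plurality produces every choice function in a large enough society. Kalai and Mossel \cite{km} extended this to monotone, neutral Pareto rules that are invariant under a transitive group of permutations of the voters. These results concern the limit of many voters and do not determine the rate at which the difficulty grows. For the Borda count, \cite[Section 4.5]{km} bounds the number of choice functions by $2^{O(N^3)}$, so that $O(N^3)$ examples suffice.

Salant \cite{salant} is the closest earlier work. He asked how many decisions are needed to predict a committee of a given size, and showed that relatively few suffice for a small committee using majority rule on pairs. We claim no novelty for pairs, where a lower bound of order $mN\log m$ for $m\leq N/\log N$ follows from the theorem of Erd\H{o}s and Moser \cite{em}. We know of no earlier matching bounds for plurality with many more voters than labels, for the Borda count, or for the best possible rule.

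Combining $m$ concepts of VC dimension $D$ gives dimension $O(Dm\log m)$, and the logarithm is necessary in general even for unions \cite{behw,ea}. We improve on it by counting small sets, an approach familiar from shallow-cell complexity \cite{cgks}. The count itself, Lemma \ref{lem:shallow}, is our main technical contribution. Our lower bounds borrow three ideas: moving votes one at a time until one is pivotal \cite{gean}, pairing rankings so that they nearly cancel \cite{mcg,em}, and storing a set in a Bloom filter \cite{bloom}.

\section{Framework}
\noindent The labels are $Y=[N]=\{1,\ldots,N\}$, and a \textit{menu} is a nonempty set $S\subseteq Y$. We write $\log$ for the base two logarithm. All constants, including those in asymptotic notation, are absolute.

\subsection{Ensembles of Rankers}
\noindent A model is a strict ranking $\pi$ of $Y$. Its \textit{vote} on $S$ is its highest ranked label in $S$, written $\tp_\pi(S)$. An aggregator $F$ turns rankings $\pi_1,\ldots,\pi_m$ into a choice function $c$, with $c(S)\in S$ for each menu $S$. Let $\mathcal{C}_F$ be the class of choice functions obtained as the rankings vary. The learner knows $F$ but not the rankings.

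\subsection{Measures of Complexity}
\begin{definition}
The \textbf{sample complexity} $\SC(F)$ is the least $n$ for which some learner has the following guarantee. For every $c\in\mathcal{C}_F$ and every distribution over menus, given $n$ independent examples $(S,c(S))$, it errs on a fresh menu with probability at most $1/8$.
\end{definition}

\begin{definition}
A set of $d$ menus is \textbf{shattered} if two distinct labels can be fixed in each menu so that all $2^d$ ways of selecting between them occur in $\mathcal{C}_F$. The \textbf{graph dimension} is the VC dimension of the sets $\{(S,y):c(S)=y\}$, $c\in\mathcal{C}_F$.
\end{definition}

We use three standard facts \cite[Chapters 6 and 29]{ssbd}.
\begin{enumerate}
\item If $d$ menus are shattered then $\SC(F)>d/2$.
\item If the graph dimension is $D\geq1$ then $\SC(F)=O(D)$.
\item (Sauer--Shelah.) A subset of $\{0,1\}^d$ of VC dimension at most $D$, with $1\leq D\leq d$, has at most $(ed/D)^D$ members. Hence for fixed $\beta>0$, a subset with at least $2^{\beta d}$ members has VC dimension $\Omega(d)$.
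\end{enumerate}

\subsection{Voting Rules}
\noindent The votes on a menu $\{y_1<\cdots<y_k\}$ form a \textit{histogram} $h\in\mathbb{Z}_{\geq0}^k$ with sum $m$, where $h_r$ counts the votes for $y_r$. We call $r$ a \textit{position} and write $\ee_r$ for its unit vector.

\begin{definition}\label{def:rule}
A \textbf{voting rule} consists of a map $f_k$ from histograms to positions for each menu size $k$, such that $h_{f_k(h)}\geq1$ for all $h$. From the menu $\{y_1<\cdots<y_k\}$ it chooses $y_{f_k(h)}$.
\end{definition}

Thus a voting rule is anonymous, since it sees only the histogram. It is Pareto, since the winner has a vote. It is order-invariant, since it identifies labels only by their positions. Every anonymous, neutral Pareto function of the votes has this form once ties are broken toward the smaller label. We do not assume monotonicity, or any relation between different menu sizes.

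\textit{Plurality} chooses the smallest label among those with the most votes. The \textit{$q$th order statistic} sorts the $m$ votes by label and chooses the $q$th smallest. For $q=1$ it takes the first label that any model nominates, and for $q=\lceil m/2\rceil$ it takes the median.

\section{A Sample Complexity Theorem for Voting Ensembles}
\noindent This section explains the argument through five lemmas and then states the theorem. The appendix contains the proofs.

We begin with upper bounds. The first lemma is a standard count, and it yields $O(mN\log\min\{m,N\})$ for every rule.

\begin{lemma}\label{lem:count}
For any menus $S_1,\ldots,S_d$, the vector $(\tp_\pi(S_i))_{i\leq d}$ takes at most $\min\{N!,\binom{d+N}{N}\}$ values.
\end{lemma}

To do better we ask less about each vote. A \textit{test} is a menu $S$ together with a subset $A\subseteq S$, and $\pi$ \textit{passes} it if $\tp_\pi(S)\in A$. Given a list of tests, the \textit{pattern} of $\pi$ is the set of tests that it passes. Lemma \ref{lem:count} allows about $(d/N)^N$ patterns. For small patterns the ratio $d/N$ can be replaced by its logarithm, however large the menus are.

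\begin{lemma}\label{lem:shallow}
There is a constant $C\geq2$ such that, for any $d\geq N$ tests and any integer $t\geq0$, the number of patterns of size at most $t$ is at most
\[
\left[C\,(1+t/N)^2\ln(ed/N)\right]^N.
\]
\end{lemma}

The proof draws a pattern at random and reveals a ranking for it from the top down. A menu is unlikely to remain untouched after many of its labels have had a substantial chance of being revealed. So only logarithmically many labels in a typical menu need to be tracked.

We turn to lower bounds. For the next three lemmas let $m$ exceed a sufficiently large constant, let $N\geq40\log m$, and put
\[
\lambda=\lfloor\log m\rfloor,\qquad k=5\lambda,\qquad \phi_r=\lceil m2^{-r-3}\rceil.
\]
We use only menus of size $k$ and write $f=f_k$. A histogram is \textit{spread} if $h_r\geq\phi_r$ for all but at most one position $r$. A single vote can be pivotal in two useful ways.

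\begin{definition}
A rule has a \textbf{contested pivot of depth $g$} if $f(h)\neq f(h+\ee_a-\ee_b)$ for some spread histogram $h$ and positions $a\neq b$ with $h_a,h_b\geq g$.
\end{definition}

\begin{definition}
A rule has a \textbf{one-sided pivot} if there are a position $a$ and a vector $h\in\mathbb{Z}_{\geq0}^k$ with sum at most $m/2$ such that, over all histograms $h'\geq h$, the function $f$ takes one value when $h'_a=h_a$ and one different value when $h'_a>h_a$.
\end{definition}

\begin{lemma}\label{lem:dichotomy}
Every voting rule has a contested pivot of depth $\lambda$ or a one-sided pivot.
\end{lemma}

At a contested pivot we divide the models into teams. Each team controls its own menus and casts predictable votes on all the others.

\begin{lemma}\label{lem:contested}
A rule with a contested pivot of depth $g\geq2$ shatters $\Omega(mN\log\min\{g,N\})$ menus.
\end{lemma}

At a one-sided pivot a decision reveals only whether some model voted for a given label. On $O(\log m)$ labels, this is still enough to expose a constant fraction of the bits of a typical model's ranking.

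\begin{lemma}\label{lem:onesided}
A rule with a one-sided pivot shatters $\Omega(mN\log\log m)$ menus.
\end{lemma}

Together the lemmas give our main result.

\begin{theorem}\label{thm:main}
(Sample Complexity of Voting) Let $m\geq4$ and $N\geq40\log m$. Then:
\begin{enumerate}
\item Every voting rule has sample complexity
\[
\Omega(mN\log\log m)\ \text{ and }\ O(mN\log\min\{m,N\}).
\]
\item Plurality has sample complexity
\[
\Theta(mN\log\min\{m,N\}).
\]
\item For $1\leq q\leq\lceil m/2\rceil$, the $q$th order statistic has sample complexity
\[
\Theta(mN\log\min\{N,q\log m\}).
\]
\end{enumerate}
In particular, both bounds in part 1) are attained.
\end{theorem}

\section{Implications and Discussion}
\noindent The theorem has three consequences for anyone who learns from the decisions of an ensemble.

\subsection{Hiding the votes always has a cost}
\noindent Suppose each example also recorded the $m$ individual votes. A ranker is a linear predictor with $N$ parameters, so by Lemma \ref{lem:linear} it can be learned to error $N/(n+1)$ from $n$ examples. By a union bound, $8mN$ examples would then suffice for any voting rule. Theorem \ref{thm:main} shows that seeing only the decision costs an additional unbounded factor, whichever rule is used.

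\subsection{The rule determines the size of that cost}
\noindent When $N\geq m$ the additional factor is $\log m$ for plurality and the median, and $\log\log m$ for the smallest vote. To avoid the larger factor, a rule must have no contested pivot of depth $m^{\Omega(1)}$. On spread histograms it must therefore ignore every transfer of a vote between two well supported labels.

\subsection{Plurality ensembles resist compression}
\noindent Take the $d=\Theta(mN\log\min\{m,N\})$ menus shattered by plurality, with the uniform distribution. Approximating all $2^d$ labelings to error $1/8$ requires $2^{\Omega(d)}$ hypotheses. By Lemma \ref{lem:count}, a fixed voting rule on $m'$ rankers has only $2^{O(m'N\log\min\{m,N\})}$ behaviors on these menus. So in the worst case a student ensemble needs $m'=\Omega(m)$ members, even if they are trained afresh and combined by a different voting rule.

\section{Aggregating Full Rankings}
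\noindent A voting rule sees only the favorite label of each model. The \textit{Borda count} uses more. Each model awards each $y\in S$ one point for every label of $S$ that it ranks below $y$, and the smallest label with the highest total wins. This aggregator falls outside Definition \ref{def:rule}, and its sample complexity follows a different law.

\begin{theorem}\label{thm:borda}
For all $m,N\geq2$, the Borda count has sample complexity $\Theta(\min\{mN\log N,N^2\})$.
\end{theorem}

Small Borda ensembles are therefore harder to learn than any voting ensemble of the same size. Two models already require order $N\log N$ examples, while any bounded number of voters requires $O(N)$. Large Borda ensembles are much easier, because their cost stops growing once $m$ reaches $N/\log N$.

\section{Conclusion}
\noindent We have determined, up to constant factors, how many decisions are needed to predict an ensemble of rankers under plurality, order statistics and the Borda count. We have also identified the least and greatest values of this number over all voting rules. The Borda result holds for all $m\geq2$, and the others for $4\leq m\leq2^{N/40}$.

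Our bounds concern samples and say nothing about running time. They also leave open a formula for the rate of each individual voting rule, and the exact behavior of plurality as $m$ approaches $2^N$.

\section*{Appendix}
\noindent We repeatedly use that there are at most $(e(1+B/n))^n$ vectors in $\mathbb{Z}_{\geq0}^n$ with sum at most $B$.

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:count}.}
\begin{proof}
The bound $N!$ is immediate. For the other it suffices to show that the number of menus won by each label determines the vector. Suppose $\pi$ and $\pi'$ give the same numbers, and let $x:Y\to\mathbb{R}$ be scores that induce $\pi$. Then $\sum_i x(\tp_\pi(S_i))=\sum_i x(\tp_{\pi'}(S_i))$. Each term on the left is at least the matching term on the right, so all matching terms are equal.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:shallow}.}
\begin{proof}
Write the tests as $(S_i,A_i)$. Let $\mathcal{P}$ be the set of patterns of size at most $t$, which we may assume is nonempty. For each $P\in\mathcal{P}$ fix a ranking $\pi$ with that pattern, and let $t_y$ be the number of $i\in P$ with $\tp_\pi(S_i)=y$. Then $\sum_yt_y\leq t$.

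\noindent\textbf{Step 1: a canonical order.} We remove the labels one at a time. Test $i$ is \textit{alive} while no label of $S_i$ has been removed. A remaining label $y$ is \textit{ready} if
\begin{enumerate}
\item[(a)] exactly $t_y$ alive tests have $y\in A_i$, and
\item[(b)] no alive test $i\in P$ has $y\in S_i\setminus A_i$.
\end{enumerate}
At each step we remove the smallest ready label.

We claim that each $i\in P$ stays alive until $\tp_\pi(S_i)$ is removed. Suppose this holds so far. For a remaining label $y$, the $t_y$ tests of $P$ with top $y$ are then alive and have $y\in A_i$. So (a) says that no other alive test has $y\in A_i$. Together with (b), removing a ready $y$ kills only those tests of $P$ whose top is $y$, and the claim persists.

The process never stalls. Indeed, the remaining label $y$ that is highest in $\pi$ is the top of every alive test containing it. Such a test lies in $P$ exactly when $y\in A_i$, so $y$ is ready.

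We obtain an ordering $\sigma_1,\ldots,\sigma_N$ of $Y$. By the claim and (a),
\begin{equation}\label{eq:recover}
i\in P\iff\text{the first label of $S_i$ in $\sigma$ lies in $A_i$.}
\end{equation}
Let $r(y)$ be the step at which $y$ is removed, and let $r_i$ be the step at which test $i$ dies.

\noindent\textbf{Step 2: accumulated probabilities.} Draw $P$ uniformly from $\mathcal{P}$ and define
\[
p_r(y)=\Pr[\sigma_r=y\mid\sigma_{<r}],\qquad \Gamma_r(y)=\sum_{r'\leq r}p_{r'}(y).
\]
Both are functions of $\sigma_{<r}$. For $x>0$,
\[
\Pr[\Gamma_{r(y)}(y)<x]=\E\sum_rp_r(y)\mathbf{1}\{\Gamma_r(y)<x\}\leq x.
\]
Let $\kappa_y$ be the least nonnegative integer with $\Gamma_{r(y)}(y)\geq2^{-\kappa_y}$. Then $\Pr[\kappa_y>j]\leq2^{-j}$ for integers $j\geq0$, and so $\E\kappa_y\leq2$.

For each test put $Z_i=\sum_{y\in S_i}\Gamma_{r_i}(y)$. Fix $i$ and let $\rho_r=\sum_{y\in S_i}p_r(y)\leq1$, so that $Z_i=\sum_{r\leq r_i}\rho_r$. The process
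\[
M_r=\mathbf{1}\{r<r_i\}\exp(\rho_1+\cdots+\rho_r)
\]
starts at $M_0=1$. It is a nonnegative supermartingale, because $(1-\rho)e^\rho\leq1$. If $Z_i>z+1$ then $M_{r_i-1}>e^z$, so the maximal inequality gives $\Pr[Z_i>z+1]\leq e^{-z}$. Integrating over $z\geq\ln(d/N)$ yields $\E(Z_i-\ln(ed/N))_+\leq N/d$. Since $|P|\leq t$ and there are $d$ tests,
\begin{equation}\label{eq:hazard}
\E\sum_{i\in P}Z_i\leq t\ln(ed/N)+N.
\end{equation}

\noindent\textbf{Step 3: a description of $P$.} Let $\tau(y)$ be the first step $r$ with $\Gamma_r(y)\geq2^{-\kappa_y}$, so that $\tau(y)\leq r(y)$. Let $D_y$ count the tests $i\in P$ that have $y\in S_i\setminus A_i$ and are alive at the start of step $\tau(y)$. We claim that the numbers $(t_y,\kappa_y,D_y)_{y\in Y}$ determine $\sigma$, and hence $P$.

Suppose $\sigma_{<r}$ has been recovered. It determines $\Gamma_1,\ldots,\Gamma_r$, so we know which labels have $\tau(y)\leq r$, and we know $\tau(y)$ for each of them. We also know which tests have died and when, and by \eqref{eq:recover} which of these lie in $P$. For a remaining label with $\tau(y)\leq r$ we can check (a) directly. We can check (b) by subtracting from $D_y$ the number of tests of $P$ with $y\in S_i\setminus A_i$ that died in steps $\tau(y),\ldots,r-1$. Since $\tau(\sigma_r)\leq r$, the label $\sigma_r$ is the smallest ready label among those we can check. This proves the claim.

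\noindent\textbf{Step 4: counting descriptions.} If test $i$ is counted in $D_y$ then $\tau(y)\leq r_i$, so $\Gamma_{r_i}(y)\geq2^{-\kappa_y}$. Therefore $\sum_y2^{-\kappa_y}D_y\leq\sum_{i\in P}Z_i$. By Step 2 and Markov's inequality, at least half of the patterns satisfy both
\begin{align*}
\sum_y\kappa_y&\leq8N,\\
\sum_y2^{-\kappa_y}D_y&\leq B:=4t\ln(ed/N)+4N.
\end{align*}
For these patterns there are at most $(e(1+t/N))^N$ choices of $(t_y)$ and $(9e)^N$ choices of $(\kappa_y)$. Divide each $D_y$ by $2^{\kappa_y}$. There are at most $(e(1+B/N))^N$ choices of the quotients and $2^{8N}$ choices of the remainders. The product of these four bounds is at least $|\mathcal{P}|/2$. As $1+B/N\leq5(1+t/N)\ln(ed/N)$, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:dichotomy}.}
\begin{proof}
Put $\psi_r=\phi_r+\lambda$. For large $m$ we have $\sum_r\psi_r\leq m/8+k+k\lambda\leq m/4$. Take any histogram $h^0\geq\psi$ and let $a=f(h^0)$. Let $\mathcal{R}$ be the set of histograms with $h_r\geq\psi_r$ for all $r\neq a$. All of them are spread.

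Suppose there is no contested pivot of depth $\lambda$. Any two members of $\mathcal{R}$ with the same $h_a$ are joined within $\mathcal{R}$ by transfers of single votes between positions other than $a$. No such transfer changes $f$. So $f(h)=\chi(h_a)$ on $\mathcal{R}$, for a function $\chi$ on $\{0,\ldots,m-\sum_{r\neq a}\psi_r\}$. Transfers into $a$ show in the same way that $\chi(t)=\chi(t+1)$ whenever $t\geq\lambda$.

The winner must have a vote, so $\chi(0)\neq a=\chi(h^0_a)$. Hence there is a largest $t$ with $\chi(t)\neq\chi(t+1)$, and $t<\lambda$. The vector $t\ee_a+\sum_{r\neq a}\psi_r\ee_r$ has sum at most $m/4$, and every histogram above it lies in $\mathcal{R}$. It gives a one-sided pivot with values $\chi(t)$ and $\chi(t+1)$.
\end{proof}

The next lemma is an explicit variant of the cancellation device of \cite{mcg,em}.

\begin{lemma}\label{lem:pairs}
Let $\Delta=2^s$ with $s\geq1$, and let $U,V$ be disjoint sets of labels with $|V|=s\Delta$. For at least $2^{|U||V|/2}$ matrices $\xi\in\{0,1\}^{U\times V}$, there are $2\Delta$ rankings of $U\cup V$ of which exactly $\Delta+\xi(u,v)$ put $u$ above $v$, for all $(u,v)\in U\times V$.
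\end{lemma}
\begin{proof}
Identify $V$ with $[\Delta]\times[s]$. For each $u\in U$ choose a bijection $\beta_u$ from the subsets of $[s]$ to $[\Delta]$. For each $R\subseteq[s]$ we build two rankings. Give $u$ the color $\beta_u(R)$. Give $(j,x)\in V$ the color $j$ if $x\in R$, and the color $0$ otherwise. One ranking sorts by increasing color and the other by decreasing color. Within a color, both put $U$ above $V$.

If $u$ and $v$ share a color then both rankings put $u$ above $v$, and otherwise exactly one does. Summing over $R$ gives $\xi(u,(j,x))=\mathbf{1}\{x\in\beta_u^{-1}(j)\}$. This matrix determines every $\beta_u$. So we obtain $(\Delta!)^{|U|}$ matrices, and $\Delta!\geq\Delta^{\Delta/2}=2^{|V|/2}$.
\end{proof}

The next two proofs use disjoint intervals of labels $Y_1<\cdots<Y_k$, called \textit{blocks}. Every menu contains exactly one label from each block, so its label from $Y_r$ has position $r$. A \textit{filler} for $r$ is a model that ranks $Y_r$ above all other labels. It votes for position $r$ on every such menu.

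\medskip
\noindent\textbf{Proof of Lemma \ref{lem:contested}.}
\begin{proof}
Let $h,a,b$ be the pivot.

\noindent\textbf{Step 1: parameters.} Let $\Delta=2^s$ be the largest power of two not exceeding $\min\{g,\sqrt{N}/2,m/128\}$. Since $2\leq g\leq m$ and $m,N$ are large, we have $s\geq1$ and $s=\Omega(\log\min\{g,N\})$. Let $\ell\geq0$ be the largest integer with $2\Delta2^\ell\leq m/64$. Then $\Delta2^\ell=\Omega(m)$ and $\ell\leq\lambda$.

Discard $a$, $b$, and the position with $h_r<\phi_r$ if there is one. Let $r_1<\cdots<r_\ell$ be the first remaining positions. As $r_j\leq j+3$,
\begin{equation}\label{eq:room}
h_{r_j}\geq m2^{-j-6}\geq2\Delta2^{\ell-j}.
\end{equation}
Take $|Y_a|=\lfloor N/2\rfloor$, $|Y_b|=s\Delta$ and $Y_{r_j}=\{y_j^0,y_j^1\}$, and let the other blocks be singletons. This uses at most $N/2+N/4+2k\leq N$ labels. A menu is specified by $u\in Y_a$, $v\in Y_b$ and an \textit{address} $w\in\{0,1\}^\ell$, which selects the labels $y_j^{w_j}$. There are $d=2^\ell\lfloor N/2\rfloor s\Delta=\Omega(mNs)$ menus.

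\noindent\textbf{Step 2: teams.} Give each address $w$ a team of $2\Delta$ models. Their rankings begin with
\[
y_1^{1-w_1}\succ\cdots\succ y_\ell^{1-w_\ell}.
\]
They continue with the rankings of $Y_a\cup Y_b$ that Lemma \ref{lem:pairs} provides for a matrix $\xi_w$, and end with all other labels.

On the menu $(u,v,w)$, team $w$ casts $\Delta+\xi_w(u,v)$ votes for $a$ and the rest of its votes for $b$. Any other team $w'$ votes for $r_j$, where $j$ is the first coordinate in which $w'$ and $w$ differ. Exactly $2^{\ell-j}$ teams do so. The teams thus contribute
\[
\Delta(\ee_a+\ee_b)+\sum_j2\Delta2^{\ell-j}\ee_{r_j}+\xi_w(u,v)(\ee_a-\ee_b).
\]

\noindent\textbf{Step 3: shattering.} The first two terms do not depend on the menu. Their sum is at most $h$ in every coordinate, by \eqref{eq:room} and $\Delta\leq g$. Let the remaining models be fillers that supply the difference. The histogram on $(u,v,w)$ is then $h+\xi_w(u,v)(\ee_a-\ee_b)$. So the decision is one of two fixed labels, selected by $\xi_w(u,v)$. The matrices $\xi_w$ can be chosen independently, which gives at least $2^{d/2}$ labelings. By Sauer--Shelah, $\Omega(d)$ menus are shattered.
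\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:onesided}.}
\begin{proof}
It suffices to shatter $\Omega(m\lambda\log\lambda)$ menus within an interval of $11\lambda$ labels. The construction can then be repeated on $\lfloor N/(11\lambda)\rfloor$ disjoint intervals by concatenating the rankings of each model.

Let $h,a$ be the pivot and supply $h$ with fillers. At least $m/2$ models remain, and we call them \textit{free}. Call a menu \textit{lit} if some free model votes for position $a$. The decision on each menu is one of two fixed labels, according to whether it is lit.

\noindent\textbf{Step 1: the menus.} Put $L=\lfloor\lambda/2\rfloor$ and $s=\lceil\log L\rceil$. Let $Y_a=\{o_1,\ldots,o_L\}$. Every other block consists of an active label and a dummy, so a menu is specified by one $o_j$ and an arbitrary set of active labels. This uses at most $L+2k\leq11\lambda$ labels. Among the $k-1$ active labels, designate $L$ \textit{selectors} and $4\lambda$ address labels $y_i^0,y_i^1$ with $i\leq2\lambda$.

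For $j\in[L]$ choose the integer $\ell_j$ with
\begin{equation}\label{eq:level}
4m\leq\tbinom{L}{j}2^{\ell_j-s}<8m.
\end{equation}
Since $1\leq\binom{L}{j}\leq\sqrt{m}$, we have $s^2\leq\ell_j\leq2\lambda$ for large $m$. Fix disjoint sets $G_1,\ldots,G_s\subseteq[s^2]$ of size $s$.

We use one menu for every choice of $j\in[L]$, a set $U$ of $j$ selectors, an index $x\in[s]$, and bits $w_i$ for $i\in[\ell_j]\setminus G_x$. It contains $o_j$. Its active labels are the selectors outside $U$ and the labels $y_i^{w_i}$ for these $i$. By \eqref{eq:level}, the number $d$ of menus lies between $4mLs$ and $8mLs$.

\noindent\textbf{Step 2: random models.} Each free model independently draws a uniform address $w\in\{0,1\}^{2\lambda}$ and an independent uniform ordering $z_1,\ldots,z_L$ of the selectors. Its ranking begins with all the labels $y_i^{1-w_i}$, continues with
\[
z_1\succ o_1\succ z_2\succ o_2\succ\cdots\succ z_L\succ o_L,
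\]
and ends with everything else. On a menu from Step 1 it votes for $o_j$ exactly when $\{z_1,\ldots,z_j\}=U$ and its address agrees with the bits of the menu. By \eqref{eq:level} this has probability at most $1/(4m)$.

A \textit{node} is a set $U$ of $j$ selectors together with a string of $\ell_j$ bits. It has $s$ menus, one for each $x$, obtained by forgetting the bits in $G_x$. Call the node lit if all $s$ of them are lit. A model that lights two of them must match $U$ and all $\ell_j$ bits, which has probability at most $2^{-s}/(4m)$. If no model does so, lighting the node takes $s$ distinct models. Hence any given collection of free models lights a fixed node with probability at most
\begin{equation}\label{eq:false}
m\cdot\frac{2^{-s}}{4m}+m^s(4m)^{-s}\leq2^{-s}\leq\frac1L.
\end{equation}

\noindent\textbf{Step 3: entropy.} Let $X\in\{0,1\}^d$ record which menus are lit. Fix one free model, with data $(w,z)$. Given $X$, $w$ and $z_{<j}$, call an unused selector $z'$ a \textit{candidate} if the node with set $\{z_1,\ldots,z_{j-1},z'\}$ and string $w_1\cdots w_{\ell_j}$ is lit. The true $z_j$ is always a candidate. For any other $z'$, our model lights none of the menus of that node, and the other models are independent of it. By \eqref{eq:false} the expected number of candidates is at most $2$. Jensen's inequality gives $H(z_j\mid X,w,z_{<j})\leq1$, where $H$ is entropy in bits. The mutual information therefore satisfies
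\[
I(X;w,z)\geq H(z)-H(z\mid X,w)\geq\log L!-L.
\]
The free models are independent, so $H(X)$ is at least the sum of these mutual informations. For large $m$ this gives
\[
H(X)\geq\tfrac{m}{2}(\log L!-L)\geq mLs/4\geq d/32.
\]
Thus $X$ takes at least $2^{d/32}$ values. By Sauer--Shelah, $\Omega(d)=\Omega(m\lambda\log\lambda)$ menus are shattered.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
\textbf{Step 1: the general upper bound.} Let $d$ be the graph dimension and put $x=d/(mN)$. The decisions on $d$ menus are determined by the votes on them. So Lemma \ref{lem:count} gives $2^d\leq(N!)^m$ and $2^d\leq\binom{d+N}{N}^m$. The first inequality yields $x\leq\log N$. The second yields $2^x\leq e(1+mx)$, and hence $x=O(\log m)$.

\noindent\textbf{Step 2: thresholds of tests.} For fixed $q$, consider the Boolean functions on tests of the form ``at least $q$ of $\pi_1,\ldots,\pi_m$ pass.'' We show that this class has VC dimension $O(mN\log(q\log m))$.

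Suppose it shatters $d=xmN$ tests, where we may assume $x\geq1$. The count in Step 1 gives $x=O(\log m)$. Hence $\Lambda:=C\ln(ed/N)=O(\log m)$, with $C$ as in Lemma \ref{lem:shallow}. There are at most $[\Lambda(1+t/N)^2]^N$ patterns of size $t$. For a large enough constant $C'$, this is at most $e^{t/16}$ whenever $t\geq T:=C'N\log\Lambda$.

Call a set $R$ of tests \textit{balanced} if every pattern of size at least $T$ has at least a quarter of its members outside $R$. For uniformly random $R$, a given pattern of size $t$ violates this with probability at most $e^{-t/8}$, by Hoeffding's inequality. Since $\sum_{t\geq T}e^{-t/16}\leq1/2$ for large $C'$, at least $2^{d-1}$ sets are balanced.

By shattering, each balanced $R$ is the set of tests lying in at least $q$ of some patterns $P_1,\ldots,P_m$. Each test outside $R$ lies in fewer than $q$ of them. Therefore
\[
\sum_j|P_j|\leq4qd+mT=mNv,\qquad v:=4qx+C'\log\Lambda.
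\]
The number of possible size vectors $(|P_j|)_j$ is at most $(e(1+Nv))^m\leq(e(1+v))^{mN}$. For each of them, Lemma \ref{lem:shallow} and the AM--GM inequality allow at most $[\Lambda(1+v)^2]^{mN}$ tuples of patterns. A tuple determines $R$, so
\[
2^{d-1}\leq\left[e\Lambda(1+v)^3\right]^{mN}.
\]
Thus $2^x=O(q^3\Lambda^4x^3)$, which gives $x=O(\log(q\log m))$.

\noindent\textbf{Step 3: the upper bound for order statistics.} The $q$th order statistic chooses $y$ from $S$ exactly when at least $q$ models pass $(S,S\cap[y])$ and fewer than $q$ pass $(S,S\cap[y-1])$. Let $D$ be the VC dimension in Step 2. If the graph dimension is $n\geq D$, Sauer--Shelah gives $2^n\leq(en/D)^{2D}$, and so $n=O(D)$. With Step 1, this proves all the upper bounds.

\noindent\textbf{Step 4: the general lower bound.} If $m$ is bounded, all the claimed rates are $\Theta(N)$, and ensembles of identical rankings shatter $\lfloor N/2\rfloor$ disjoint pairs. So assume from now on that $m$ is large. Since $N\geq\lambda$, Lemmas \ref{lem:dichotomy}, \ref{lem:contested} and \ref{lem:onesided} give the lower bound in part 1).

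\noindent\textbf{Step 5: the two specific rules.} Put $h_r=\phi_r$ for $r\geq3$. This uses at most $m/32+k$ votes.

For plurality, divide the remaining votes so that $h_1-h_2\in\{0,1\}$. Then $h$ is spread and $h_1,h_2\geq m/3$. Position $1$ wins at $h$, and position $2$ wins at $h+\ee_2-\ee_1$. Lemma \ref{lem:contested} with $g=\lfloor m/3\rfloor$ proves part 2).

For the $q$th order statistic, put $h_1=q$ and give the remaining votes to position $2$, so that $h_2\geq m/3$. Again $h$ is spread, and the same transfer changes the winner from $1$ to $2$. For $q\geq2$, Lemma \ref{lem:contested} with $g=\min\{q,\lfloor m/3\rfloor\}$ gives $\Omega(mN\log\min\{q,N\})$. Combining this with Step 4 proves part 3), because
\[
\log\min\{N,q\log m\}\leq\log\min\{q,N\}+\log\log m.\qedhere
\]
\end{proof}

Linear multiclass predictors are known to be learnable at a rate linear in their dimension \cite{ds}. We include the standard leave-one-out argument.

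\begin{lemma}\label{lem:linear}
Let $\Psi(S,y)\in\mathbb{R}^D$ be known. Suppose that for some unknown $\theta^*$, the choice $c(S)$ is always the unique maximizer of $\langle\theta^*,\Psi(S,y)\rangle$ over $y\in S$. Then some learner errs with probability at most $D/(n+1)$ given $n$ examples.
\end{lemma}
\begin{proof}
Take the $\theta$ of least Euclidean norm such that
\[
\langle\theta,\Psi(S,c(S))-\Psi(S,y)\rangle\geq1
\]
for all observed $S$ and all $y\in S\setminus\{c(S)\}$, and predict a maximizer under $\theta$. A multiple of $\theta^*$ is feasible. Consider the solution for $n+1$ examples. By the optimality conditions and Carath\'eodory's theorem for cones, it is a nonnegative combination of the vectors of at most $D$ tight constraints. Deleting an example that supplies none of these leaves the solution unchanged, so that example is predicted correctly from the others. Exchangeability gives the bound.
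\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:borda}.}
\begin{proof}
The class has at most $(N!)^m$ members, so its graph dimension is at most $mN\log N$. Let $\mu(y,y')$ count the models that rank $y$ above $y'$. The winner on $S$ is the unique maximizer of
\[
\sum_{y'\in S\setminus\{y\}}\mu(y,y')-\frac{y}{N+1}.
\]
Lemma \ref{lem:linear} therefore applies with $D\leq N^2$. This proves the upper bound.

For the lower bound we may assume that $N$ is large, since a single pair is always shattered. Group the models into $p=\lfloor m/2\rfloor$ pairs, with one spare model if $m$ is odd. Two rankings that are opposite on a menu give all its labels equal points, so unneeded pairs can be made to cancel. Fix a set $U$ of $\lfloor N/2\rfloor$ labels.

\textbf{Case 1}: $p\geq\sqrt{N}$. Let $\Delta=2^s$ be the largest power of two with $\Delta\leq p$ and $s\Delta\leq N/2$. Either $\Delta>p/2$ or $s\Delta\geq N/8$, so $s\Delta=\Omega(\min\{m\log N,N\})$. Apply Lemma \ref{lem:pairs}, numbering the labels so that those of $V$ are smaller than those of $U$. The spare model, if any, ranks $V$ above $U$. Then $u$ wins on $\{u,v\}$ exactly when $\xi(u,v)=1$. By Sauer--Shelah, $\Omega(Ns\Delta)$ menus are shattered.

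\textbf{Case 2}: $p<\sqrt{N}$. Let $B=2^s$ be the largest power of two not exceeding $\sqrt{N}/8$. Outside $U$, reserve a reference label $o$. For each pair of models also reserve private markers $\alpha_j,\beta_j$ with $1\leq j<B$. There are at most $N/4$ markers in all.

Fix a pair, and choose any values $x(u)\in\{0,\ldots,B-1\}$ for $u\in U$. Give $u$ the height $x(u)$, give $o$ the height $0$, and give $\alpha_j$ and $\beta_j$ the height $j-1/2$. Order labels of equal height in a fixed way.

The first model ranks $U$, $o$ and the $\alpha_j$ from greatest height to least, followed by the $\beta_j$ from greatest height to least. The second model ranks $U$, $o$ and the $\beta_j$ from least height to greatest, reversing ties, followed by the $\alpha_j$ from least height to greatest. All other labels go at the top of the first ranking and, in reverse order, at the bottom of the second. The pair thus cancels on every menu that contains none of its markers.

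Let $b_i(x)$ be the $i$th binary digit of $x$, for $i\in[s]$. Let $T_i$ consist of the $\alpha_j$ with $b_i(j)>b_i(j-1)$ and the $\beta_j$ with $b_i(j)<b_i(j-1)$. Write $n_i$ for the number of $\beta_j$ in $T_i$. On the menu $\{u,o\}\cup T_i$, the number of points that the pair awards to $u$ is
\begin{align*}
1+|T_i|&+|\{j\leq x(u):\alpha_j\in T_i\}|\\
&+|\{j>x(u):\beta_j\in T_i\}|.
\end{align*}
This telescopes to $1+|T_i|+n_i+b_i(x(u))$. Likewise $o$ receives $1+|T_i|+n_i$ points. A marker receives exactly one point against each other marker, and at most one against each of $u$ and $o$. So it receives at most $|T_i|+1$ points.

If $m$ is even, number the labels so that $o$ is the smallest. If $m$ is odd, make $o$ the largest, and let the spare model rank $o$ first and $U$ next. In both cases $u$ wins when $b_i(x(u))=1$, and $o$ wins otherwise. These digits can be chosen freely for every pair, every $u$ and every $i$. Hence $p|U|s=\Omega(mN\log N)$ menus are shattered.
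\end{proof}

\end{document}
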